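# Exact error bounds and the optimal number of shifts for updating the truncated SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies resolvent-based projection subspaces for updating a rank-$k$ truncated SVD after new rows are appended. Kalantzis et al. bounded the distance of the updated singular vectors from such a subspace when one shift is used. We determine the exact worst-case distance, and all worst-case canonical angles, for any list of shifts above the discarded spectrum. We then determine how many shifted solves are needed to reach accuracy $\varepsilon$ at relative gap $\delta$. For deterministic methods and updates of at least $k$ rows, the answer is
$$\Theta\Big(k\log\Big(1+\frac{\log(1/\varepsilon)\log(1/\delta)}{k}\Big)\Big).$$
For fixed $k$ and $\delta$ it is $(1+o(1))\,k\log_3\log(1/\varepsilon)$. The upper bound is attained by an adaptive choice of real shifts. The lower bound allows complex shifts and arbitrary blocks of right-hand sides.

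## 1 Introduction

Suppose that the rank-$k$ truncated SVD $B_k=U_k\Sigma_kV_k^H$ of $B\in\mathbb C^{m\times n}$ is known and that a block of rows $E\in\mathbb C^{s\times n}$ arrives. We seek the $k$ leading singular triplets $(\widehat\sigma_i,\widehat u^{(i)},\widehat v^{(i)})$ of
$$A=\begin{pmatrix}B\\E\end{pmatrix}.$$
Appended columns are handled by transposition. Such updates occur, for example, when a term-document or user-item matrix grows.

Kalantzis, Kollias, Ubaru, Nikolakopoulos, Horesh and Clarkson [1] project $A$ onto
$$\mathcal Z=\mathtt{range}\begin{pmatrix}U_k&(I-U_kU_k^H)(\lambda I-BB^H)^{-1}BE^H&0\\0&0&I_s\end{pmatrix}.$$
Let $\sigma_j$ denote the singular values of $B$, and let $\gamma_i=\|E^HE\widehat v^{(i)}\|/\widehat\sigma_i$. Their main estimate [1, §4.2] is that, for $\lambda\ge\widehat\sigma_1^2$,
$$\operatorname{dist}(\widehat u^{(i)},\mathcal Z)\le\frac{\gamma_i\,\sigma_{k+1}\,|\lambda-\widehat\sigma_i^2|}{(\widehat\sigma_i^2-\sigma_{k+1}^2)(\lambda-\sigma_{k+1}^2)}.\tag{1.1}$$
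This leaves open how large the error can really be. It also leaves open how many shifts are needed for a prescribed accuracy, and where to put them.

### 1.1 Contributions.

1. We replace (1.1) by a bound that holds for any number of shifts and equals the worst-case error for the given $\sigma_{k+1}$, $\widehat\sigma_i$ and shifts. It extends to all canonical angles and gives a bound for the computed singular values. For one shift it implies (1.1), and it is of third order in $\sigma_{k+1}$ where (1.1) is of first order.
2. We give an adaptive algorithm that uses $O(k\log(1+LG/k))$ shifts, where $L=\log(1/\varepsilon)$ and $G=\log(1/\delta)$. Shifts fixed in advance require order $LG$, so for fixed $k$ the saving is exponential.
3. We prove that for $s\ge k$ this count is optimal, simultaneously in $k$, $\varepsilon$ and $\delta$, among deterministic methods based on shifted solves. As $\varepsilon\to0$ the leading constant is optimal too.

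All proofs are collected in the Supplementary Material.

## 2 Background and notation

Norms without a subscript are Euclidean or spectral, and $\Pi_j$ denotes the polynomials of degree at most $j$. Put $\widehat U_k=[\widehat u^{(1)},\dots,\widehat u^{(k)}]$, define $\widehat V_k$ likewise, and set
$$D=B-B_k,\qquad N=D^HD,\qquad C=\begin{pmatrix}\Sigma_kV_k^H\\E\end{pmatrix},\qquad \mu_i=\widehat\sigma_i^2.$$
Then $A^HA=N+C^HC$ and $DV_k=0$.

Throughout, $\beta>0$ is a given number with
$$\sigma_{k+1}^2\le\beta<\mu_k .$$
The setting of (1.1) is $\beta=\sigma_{k+1}^2$. The known value $\sigma_k^2$ may be used whenever $\widehat\sigma_k>\sigma_k>0$. An instance is *$\delta$-separated* if $1-\beta/\mu_k\ge\delta$. No gaps between the singular values of $A$ are assumed.

Let $\lambda_1,\dots,\lambda_q\in(\beta,\infty]$ be a list of shifts, with repetitions allowed, and let $Q(t)=\prod_j(1-t/\lambda_j)$. Define
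$$\mathcal X=\mathtt{span}\{Dg(N)E^Hc:\ g\in\Pi_{q-1}/Q,\ c\in\mathbb C^s\},\qquad
\mathcal Z=(\mathtt{range}(U_k)\oplus\mathcal X)\times\mathbb C^s .$$
For distinct finite shifts, $\mathcal X$ is spanned by the columns of the matrices $D(\lambda_jI-N)^{-1}E^H$. The cases $q=0$ and $q=1$ are thus the two subspaces of [1].

Let $Z$ be an orthonormal basis of $\mathcal Z$, and let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of $Z^HA$. The projection method returns $\overline A_k=\overline U_k\overline U_k^HA$, where $\overline U_k$ is $Z$ times the $k$ leading left singular vectors of $Z^HA$.

### 2.1 Related work.

Projection schemes for SVD updating were developed by Zha and Simon [2] and by Vecharynski and Saad [3]. Work after [1] has exploited sparsity [4] and treated evolving graphs [5].

Several resolvent terms have been used in substructuring. Kalantzis and Horesh [6] use truncated Neumann series. Hannukainen, Malinen and Ojalammi [7] sample a deflated resolvent at Chebyshev points, which is the closest earlier construction to $\mathcal Z$. They prove exponential convergence of eigenvalues when a spectral separation ratio exceeds $5/4$.

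The space $\mathcal X$ is a block rational Krylov space. Such spaces are used for low-rank updates of matrix functions [8] and to compress the Lanczos method [9]. Upper bounds involving Blaschke products appear in [8, 10]. Zolotarev poles are the standard way to reach accuracy $\varepsilon$ with $O(LG)$ poles [11, 12], and we regard that rate as known. To our knowledge, the exact worst case in Section 3 and the matching adaptive bounds in Section 4 are new.

The proofs borrow several classical ideas:

- the Chebyshev–Markov rational functions [13];
- extremal examples supported on alternation points, as in Greenbaum's analysis of conjugate gradients [14];
- inertia counts and the cubic convergence of Rayleigh quotient shifts [15];
- Schur's algorithm [16] and Nemirovsky's resisting oracle [17].

The base 3 in our lower bound parallels the limit on the order of root-finding iterations due to Brent, Winograd and Wolfe [18].

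## 3 The accuracy of the projection

### 3.1 The exact worst case.

For $x\in(\beta,\infty]$ define
$$y(x)=-\tfrac12\log\Big(1-\frac\beta x\Big),\qquad
\Phi(x)=\Big(\tanh\frac{y(x)}2\Big)^{1/2}\prod_{j=1}^q\tanh\frac{|y(x)-y(\lambda_j)|}2 .$$
Write $y_i=y(\mu_i)$ and
$$\varphi_i=2\arctan\Phi(\mu_i)\in[0,\pi/2).$$

**Proposition 3.1.** *For every list of shifts and $i=1,\dots,k$:*

*(a) $\operatorname{dist}(\widehat u^{(i)},\mathcal Z)\le\|(I-V_kV_k^H)\widehat v^{(i)}\|\sin\varphi_i\le\sin\varphi_i$.*

*(b) The $i$th largest canonical angle between $\mathtt{range}(\widehat U_k)$ and $\mathcal Z$ is at most the $i$th largest of $\varphi_1,\dots,\varphi_k$.*

*(c) $\widehat\sigma_i\cos\varphi_i\le\theta_i\le\widehat\sigma_i$. Consequently,*
$$\|A-\overline A_k\|_F^2\le\|A-A_k\|_F^2+\sum_{i\le k}\mu_i\sin^2\varphi_i,$$
*where $A_k$ is the rank-$k$ truncated SVD of $A$.*

The bound on $\theta_i$ does not depend on how well the other singular triplets are resolved. The angle bounds cannot be improved.

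**Proposition 3.2.** *For every $\beta>0$, every list of shifts and all $\mu_1\ge\dots\ge\mu_k>\beta$, there are real $B$ and $E$ with $s=k$, $\sigma_{k+1}^2=\beta$ and $\widehat\sigma_i^2=\mu_i$ such that $\operatorname{dist}(\widehat u^{(i)},\mathcal Z)=\sin\varphi_i$ for all $i\le k$. The canonical angles are exactly $\varphi_1,\dots,\varphi_k$.*

### 3.2 The case of one shift.

**Corollary 3.3.** *Let $q=1$, $\beta=\sigma_{k+1}^2$ and $\beta<\lambda<\infty$. Then*
$$\|(I-V_kV_k^H)\widehat v^{(i)}\|\le\frac{\widehat\sigma_i\gamma_i}{\mu_i-\beta},\qquad
\sin\varphi_i\le\frac{\sigma_{k+1}}{\widehat\sigma_i}\,\frac{|\lambda-\mu_i|}{\lambda-\beta}.$$
*Hence Proposition 3.1(a) implies (1.1).*

For fixed $\mu_i\ne\lambda$ and $\sigma_{k+1}\to0$, the definition of $\Phi$ gives
$$\sin\varphi_i\sim\frac{\sigma_{k+1}^3}{4\widehat\sigma_i^3}\,\frac{|\lambda-\mu_i|}{\lambda}.$$
So the new bound gains a factor of about $\sigma_{k+1}^2/(4\widehat\sigma_i^2)$ when the gap is large. When the gap is small it stays below one, while (1.1) contains the reciprocal of the gap.

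## 4 Choosing the shifts

From now on $0<\delta\le\frac12$ and $0<\varepsilon\le e^{-5}$. Set
$$L=\log(1/\varepsilon),\qquad G=\log(1/\delta),\qquad W=k\log(1+LG/k).$$
An instance is $\delta$-separated exactly when $y_k\le G/2$. A subspace is *$\varepsilon$-accurate* if every unit vector of $\mathtt{range}(\widehat U_k)$ lies within distance $\varepsilon$ of it.

### 4.1 Shifts fixed in advance.

Section 3 reduces the choice of fixed shifts to a scalar extremal problem.

**Proposition 4.1.** *Let $\vartheta_q$ be the infimum, over lists of $q$ shifts, of the supremum of the largest canonical angle over all $\delta$-separated instances. Then*
$$\exp\Big(-\frac{\pi^2(q+1/4)}{\log(1/\delta)}\Big)\le\tan\frac{\vartheta_q}2\le2\exp\Big(-\frac{\pi^2q}{\log(16/\delta)}\Big).$$

Fixed shifts therefore need $q=\Theta(LG)$, whatever the value of $k$.

### 4.2 An adaptive algorithm.

The function $\Phi$ only needs to be small at the $k$ points $\mu_i$. These points can be bracketed by inertia counts. For $x>\beta$, the matrix $A^HA-xI$ is congruent to $(xI-N)^{-1/2}C^HC(xI-N)^{-1/2}-I$. Hence
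$$\#\{j:\mu_j\ge x\}=\#\{\text{eigenvalues}\ge1\text{ of }C(xI-N)^{-1}C^H\}.\tag{4.1}$$
Once $\mu_i$ is bracketed, $\theta_i^2$ locates it accurately in the coordinate $y$, with no loss from a small gap.

**Lemma 4.2.** *Suppose that $\Phi(\mu_i)\le2^{-7}$, and that either $y_i\le2$ or some shift $\lambda$ satisfies $y_i-1\le y(\lambda)<y_i$. Then $\theta_i^2>\beta$ and*
$$0\le y(\theta_i^2)-y_i\le2^{12}\,\Phi(\mu_i)^2 .$$

Call an interval $(a,b]$ *occupied* if it contains one of $y_1,\dots,y_k$. This is decided by (4.1) at its nonzero endpoints. Let $L_2=\log_2(1/\varepsilon)$.

**Algorithm 1** (every shift is kept in the list).

1. Add the shifts with $y(\lambda)=1,2,4,\dots$, stopping at the first value $J\ge y_k$.
2. Starting from $(0,J]$, bisect every occupied interval longer than 1, adding the shift at its midpoint.
3. Let $n_1=\min(\lceil L_2\rceil,\lceil k/J\rceil)$. For each occupied interval $(j-1,j]$, add the shift with $y(\lambda)=j$ another $n_1+6$ times.
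4. Let $n_2\ge0$ be the least integer with $3^{n_2}n_1\ge L_2$. Repeat $n_2$ times: compute $\theta_1,\dots,\theta_k$ and add the shifts $\theta_1^2,\dots,\theta_k^2$.
5. Return $\mathcal Z$.

**Proposition 4.3.** *On every $\delta$-separated instance, for any $s$, Algorithm 1 returns an $\varepsilon$-accurate subspace, and $\theta_i^2\ge(1-\varepsilon^2)\mu_i$ for $i\le k$. It uses $O(W)$ shifts, with an absolute constant. For fixed $k$ and $\delta$ it uses at most $k\log_3L+O(1)$ shifts.*

Each shift costs one shifted solve with $s$ right-hand sides. The algorithm does not need to know $\delta$.

### 4.3 A matching lower bound.

We compare Algorithm 1 with a much larger class of methods. A *method of width $p$* is deterministic, computes exactly, and is given $\beta,\delta,\varepsilon,E,U_k,\Sigma_k,V_k$. It learns about $D$ only through *solves*.

In one solve it chooses $\lambda\in(\mathbb C\cup\{\infty\})\setminus[0,\beta]$, $Y\in\mathbb C^{n\times p}$ and $Y'\in\mathbb C^{m\times p}$, using all earlier answers. It receives
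$$KY,\quad DKY,\quad K'Y',\quad D^HK'Y',$$
where $K=(I-N/\lambda)^{-1}$ and $K'=(I-DD^H/\lambda)^{-1}$. The choice $\lambda=\infty$ gives ordinary products with $D$ and $D^H$. At the end the method outputs any subspace of dimension at most $p$.

Let $q^*$ be the least $q$ for which some method makes at most $q$ solves and is $\varepsilon$-accurate on all $\delta$-separated instances. Its width may depend on $k,s,\delta,\varepsilon$ in any way, but not on $m,n$.

**Proposition 4.4.** *Suppose a method of width $p$ makes $q$ solves and is $\varepsilon$-accurate on all $\delta$-separated instances of some size $m=n\ge k+1+k(2q+5)+(q+1)p$. Let $1\le k'\le\min(k,s)$. Then*
$$q+1\ge\frac{k'}8\log\frac{LG}{640\,k'}\qquad\text{and}\qquad
L\le3^{(q+1)/k'}\Big(\frac{160\,k'(q+2)}G+3\Big).$$

**Theorem 4.5.** *For $s\ge k\ge1$, $0<\delta\le\frac12$ and $0<\varepsilon\le e^{-5}$,*
$$q^*=\Theta\Big(k\log\Big(1+\frac{\log(1/\varepsilon)\log(1/\delta)}k\Big)\Big),$$
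*with absolute constants. For fixed $k$ and $\delta$, $q^*=(1+o(1))\,k\log_3\log(1/\varepsilon)$ as $\varepsilon\to0$.*

For bounded $k$, the cost is doubly logarithmic in both the accuracy and the gap. Fixed shifts are optimal up to a constant exactly when $k$ is at least of order $LG$.

## 5 Conclusion

We determined the worst-case angles of resolvent-enhanced SVD updating for every list of shifts above the discarded spectrum. We also determined the optimal number of shifted solves.

The results assume exact arithmetic and count solves rather than floating point operations. An iterative solver will generally take longer for shifts close to $\beta$. We have not proved matching lower bounds for randomized methods or for $s\ll k$.

# Supplementary Material

## Asymptotic complexity

We first check that Algorithm 1 needs one solve per shift. The $j$th use of a shift $\lambda$ takes $Y=K^{j-1}E^H$ and obtains $K^jE^H$ and $DK^jE^H$. By partial fractions, the blocks $DK^jE^H$ span $\mathcal X$. Since
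$$B^HDK^jE^H=NK^jE^H=\lambda(K^j-K^{j-1})E^H,$$
the matrix $Z^HA$ is available. Since $KV_k=V_k$, so is the matrix in (4.1) at $x=\lambda$. The output has dimension at most $k+s+qs$.

We now count shifts, using $J\le\max(1,G)\le2G$, $W\ge\log(1+LG)$ and $\min(k,LG)=O(W)$.

- Step 1 uses $1+\log_2J=O(W)$ shifts.
- Step 2 uses at most $\sum_{1\le 2^j<J}\min(2^j,k)=O(k\log(1+J/k))=O(W)$.
- Step 3 uses at most $7n_1\min(k,J)\le7\min(\lceil L_2\rceil J,2k)=O(W)$.
- Step 4 is empty unless $n_1<L_2$. In that case $n_1=\lceil k/J\rceil$ and $k<L_2J$, so $kn_2\le k(1+\log_3(L_2J/k))=O(W)$.

For fixed $k$ and $\delta$, Steps 1–3 use $O(1)$ shifts and Step 4 uses at most $k\log_3L+O(1)$.

## Proofs

We use the function $\psi(d)=\log\coth(d/2)$, which is a decreasing involution of $(0,\infty)$. Concavity of $\tanh$ and the series $\psi(d)=2\sum_{j\text{ odd}}e^{-jd}/j$ give
$$\psi(d)\ge\log\frac2d,\qquad\psi(d/a)\le\psi(d)+\log a\ \ (a\ge1),\qquad\int_a^\infty\psi\le\frac{\pi^2}4e^{-a}\ \ (a\ge0).\tag{S.1}$$

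### Proof of Proposition 3.1

**The extremal function.** Let $a_j=\tanh(y(\lambda_j)/2)$ and
$$\mathcal B(z)=z\prod_{j=1}^q\frac{z^2-a_j}{1-a_jz^2}.$$
Since $\mathcal B(1/z)=1/\mathcal B(z)$, the function $\frac12(\mathcal B+1/\mathcal B)$ is an odd real rational function $T$ of $\tau=\frac{\sqrt\beta}2(z+1/z)$. For $0<z<1$ we have $z^2=\tanh(y(\tau^2)/2)$, and so $|\mathcal B(z)|=\Phi(\tau^2)$.

The finite poles of $T$ are the points $\pm\sqrt{\lambda_j}$, with the multiplicities of the list. Its pole at infinity has order one plus twice the number of infinite shifts. Hence
$$T(\tau)=\tau\rho(\tau^2),\qquad\rho\in\Pi_q/Q,\qquad|T(\widehat\sigma_i)|=1/\sin\varphi_i .$$

On the unit circle $T=\cos\arg\mathcal B$. As $\arg z$ runs from $0$ to $\pi/2$, $\arg\mathcal B$ increases from $0$ to $(2q+1)\pi/2$. Thus $|T|\le1$ on $[0,\sqrt\beta]$, and there are points
$$\beta=t_0>\dots>t_q>0\qquad\text{with}\qquad T(\sqrt{t_j})=(-1)^j.\tag{S.2}$$

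Fix $\mu=\mu_i$. Call $r$ *admissible* if $g(t)=(1-r(t))/(\mu-t)$ lies in $\Pi_{q-1}/Q$, and put $h(t)=\sqrt{t/\mu}\,r(t)$.

If $\mu$ is not a shift, admissibility means $r\in\Pi_q/Q$ and $r(\mu)=1$, and we set $r_i=\rho/\rho(\mu)$. If $\mu$ is a shift, we set $r_i=0$. In both cases $r_i$ is admissible, and its $h$ satisfies $|h|\le\sin\varphi_i$ on $[0,\beta]$.

**Parts (a) and (b).** We have $(\mu I-N)\widehat v^{(i)}=C^HC\widehat v^{(i)}$ and $DV_k=0$. So for admissible $r$,
$$D(I-r(N))\widehat v^{(i)}=Dg(N)C^HC\widehat v^{(i)}\in\mathcal X.$$
Since $\widehat u^{(i)}=A\widehat v^{(i)}/\widehat\sigma_i$, it follows that
$$\widehat u^{(i)}-\begin{pmatrix}Dr(N)\widehat v^{(i)}/\widehat\sigma_i\\0\end{pmatrix}\in\mathcal Z .$$
The matrix $Dr_i(N)/\widehat\sigma_i$ annihilates $V_k$ and has norm at most $\sin\varphi_i$. This proves (a).

Taking all $i$ together, with $1/T=0$ at a pole, gives
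$$(I-ZZ^H)\widehat U_k=(I-ZZ^H)\begin{pmatrix}D\rho(N)\widehat V_k\\0\end{pmatrix}\operatorname{diag}\big(1/T(\widehat\sigma_i)\big).$$
Here $\|D\rho(N)\|\le1$. The singular values of the left side are the sines of the canonical angles, so (b) follows.

**Part (c).** Let $r$ be real and admissible. For $c=(c_1,c_2)\in\mathbb C^k\times\mathbb C^s$, let $\nu$ be the spectral measure of $N$ for the vector $C^Hc$. By (4.1), there is an $i$-dimensional space of vectors $c$ on which $\|c\|^2\le\int(\mu-t)^{-1}d\nu$. Map this space injectively into $\mathcal Z$ by
$$z=\begin{pmatrix}U_kc_1+Dg(N)C^Hc\\c_2\end{pmatrix}.$$
Then $A^Hz=(I+Ng(N))C^Hc$. With $P(t)=\mu-t+t(1-r(t))^2$ we obtain
$$\|A^Hz\|^2=\int\frac{(\mu-tr)^2}{(\mu-t)^2}\,d\nu,\qquad\|z\|^2\le\int\frac{P}{(\mu-t)^2}\,d\nu .$$
Expanding shows that $(\mu-tr)^2=\mu P-\mu h^2(\mu-t)$. The Courant–Fischer theorem therefore gives
$$\theta_i^2\ge\min_{[0,\beta]}\frac{(\mu-tr)^2}{P}=\mu-\max_{[0,\beta]}\frac{\mu h^2(\mu-t)}{P}.\tag{S.3}$$

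Taking $r=r_i$ and using $P\ge\mu-t$ yields $\theta_i^2\ge\mu\cos^2\varphi_i$. The bound $\theta_i\le\widehat\sigma_i$ holds because $Z$ has orthonormal columns. Finally, $\|A-\overline A_k\|_F^2=\|A\|_F^2-\sum_{i\le k}\theta_i^2$. ∎

### Proof of Proposition 3.2

Take the points (S.2) and set $\Lambda=\operatorname{diag}(t_0,\dots,t_q)$. Suppose first that $\mu=\mu_i$ is not a shift. Lagrange interpolation of $rQ$ gives
$$r(\mu)=\sum_{j=0}^q\ell_j\sqrt{t_j/\mu}\;r(t_j)\qquad(r\in\Pi_q/Q).$$
The $\ell_j$ are nonzero and alternate in sign, because $\mu>t_0$ and $Q>0$ on $[0,\beta]$. Substituting $r_i$ shows that $\sum_j|\ell_j|=1/\sin\varphi_i$.

Define a unit vector $v$ by $v_j=(|\ell_j|\sin\varphi_i)^{1/2}$. Every admissible $r$ then satisfies
$$\sin\varphi_i\le\sum_jv_j^2|h(t_j)|\le\Big(\sum_jv_j^2|h(t_j)|^2\Big)^{1/2}.\tag{S.4}$$
If $\mu$ is a shift, then $\varphi_i=0$ and (S.4) holds for any real unit vector $v$.

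Put $e_i=(\mu I-\Lambda)v/\sqrt{v^T(\mu I-\Lambda)v}$. Then $(\Lambda+e_ie_i^T)v=\mu v$. The other eigenvalues of this matrix are at most $\beta$, by interlacing.

Choose $\sigma>0$ with $\beta<\sigma^2<\mu_k$. Let $B$ be the direct sum of $\sigma I_k$ and $k$ copies of $\Lambda^{1/2}$. Let row $i$ of $E$ equal $e_i^T$ on the $i$th copy and zero elsewhere. The singular values are then as required, and both $A$ and $\mathcal Z$ split into orthogonal blocks. In block $i$,
$$\operatorname{dist}(\widehat u^{(i)},\mathcal Z)=\min_{g\in\Pi_{q-1}/Q}\mu^{-1/2}\big\|\Lambda^{1/2}\big(I-g(\Lambda)(\mu I-\Lambda)\big)v\big\|.$$
This is at least $\sin\varphi_i$ by (S.4), and Proposition 3.1 gives equality. The blocks are orthogonal, so the $\varphi_i$ are the canonical angles. ∎

### Proof of Corollary 3.3

The first inequality follows from
$$(\mu_iI-N)(I-V_kV_k^H)\widehat v^{(i)}=(I-V_kV_k^H)E^HE\widehat v^{(i)}.$$
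For the second, apply (S.4) to the admissible function $r(t)=(\lambda-\mu_i)/(\lambda-t)$. ∎

### Proof of Proposition 4.1

By Propositions 3.1 and 3.2, $\tan(\vartheta_q/2)$ is the infimum over the shifts of $\sup_{0<y\le G/2}\Phi$. We have
$$-\log\Phi=\tfrac12\psi(y)+\sum_j\psi(|y-y(\lambda_j)|).$$
By (S.1), its integral over $0<y\le G/2$ is at most $\pi^2/8+q\pi^2/2$. Averaging gives the lower bound.

For the upper bound put $\zeta=e^{-y}\in[\sqrt\delta,1]$, so that $\Phi\le\prod_j|\zeta-\zeta_j|/(\zeta+\zeta_j)$. Zolotarev's estimate (see [19, §3]) states that for $0<a<1$ there are $\zeta_1,\dots,\zeta_q\in[a,1]$ for which this product is at most $2\exp(-\pi^2q/(2\log(4/a)))$ on $[a,1]$. Take $a=\sqrt\delta$. ∎

### Proof of Lemma 4.2

Write $\mu=\mu_i$, $\Phi=\Phi(\mu)$ and $\tau=(\mu-\theta_i^2)/(\mu-\beta)\ge0$. It suffices to show that $\tau\le2^{12}\Phi^2$. Indeed, then $\tau\le\frac14$, so $\theta_i^2>\beta$ and
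$$0\le y(\theta_i^2)-y_i\le-\tfrac12\log(1-\tau)\le\tau .$$

If $y_i\le2$, then $\mu\le e^4(\mu-\beta)$, and Proposition 3.1(c) gives $\tau\le4e^4\Phi^2$.

Now let $y_i>2$ and $d=y_i-y(\lambda)\in(0,1]$. Since $y(\lambda)>1$,
$$\frac{\lambda-\mu}{\lambda-\beta}=\frac\mu\beta(1-e^{-2d})\le\frac92\tanh\frac d2,\qquad
\frac{\lambda-\beta}{\mu-\beta}=\frac\lambda\mu e^{2d}\le\frac{e^2}{1-e^{-2}}<9 .$$
Remove one copy of $\lambda$ from the list. Let $\tilde r$ and $\tilde\Phi=\Phi/\tanh(d/2)$ be the function $r_i$ and the value $\Phi(\mu)$ for the shorter list. Then $r(t)=\tilde r(t)(\lambda-\mu)/(\lambda-t)$ is admissible for the full list, and on $[0,\beta]$
$$|h(t)|\le2\tilde\Phi\,\frac{\lambda-\mu}{\lambda-t}\le9\Phi\,\frac{\lambda-\beta}{\lambda-t}\le\frac12 .$$
The quantity $P$ in (S.3) is the squared length of the vector $(\sqrt{\mu-t},\sqrt t)-(0,\sqrt\mu\,h)$. Hence $P\ge\mu(1-|h|)^2\ge\mu/4$, and
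$$\mu-\theta_i^2\le4\max_{[0,\beta]}h^2(\mu-t)\le324\,\Phi^2(\lambda-\beta)\le2916\,\Phi^2(\mu-\beta).\qquad∎$$

### Proof of Proposition 4.3

Adding a shift never increases $\Phi$. Let $y_i\in(j-1,j]$. If $y_i>2$, the list contains a shift at $j-1$ after Step 2, as Lemma 4.2 requires. Since $\tanh\frac12<\frac12$, Step 3 gives $64\Phi(\mu_i)\le2^{-n_1}$.

By Lemma 4.2, the shifts of Step 4 exceed $\beta$, and each pass replaces $64\Phi(\mu_i)$ by at most its cube. So at the end
$$\sin\varphi_i\le2\Phi(\mu_i)\le2^{-3^{n_2}n_1}\le\varepsilon.$$
Proposition 3.1(b) and (c) give the accuracy claims. The shifts were counted above. ∎

### Proof of Proposition 4.4

Scale so that $\beta=1$. We build $k'$ independent one-row problems and keep their leading singular values undetermined for as long as possible.

**Step 1: one-row problems.** Let $\nu=\sum_j\nu_j\delta_{t_j}$ be a finitely supported positive measure on $[0,1]$. Put
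$$\Lambda=\operatorname{diag}(t_j),\qquad e=(\sqrt{\nu_j})_j,\qquad A_\nu=\begin{pmatrix}\Lambda^{1/2}\\e^T\end{pmatrix},\qquad F_\nu(x)=\int\frac{d\nu(t)}{x-t}.$$
If $F_\nu(x)=1$ for some $x>1$, we call $x$ the *root* of $\nu$. It is the only squared singular value of $A_\nu$ above 1.

The map $x(w)=(1+w)^2/(4w)$ takes the unit disc $\mathbb D$ conformally onto $(\mathbb C\cup\{\infty\})\setminus[0,1]$. For $x>1$ its inverse is $w=\tanh(y(x)/2)$.

Let $\mathcal S$ be the set of nonconstant finite Blaschke products that are real on $(-1,1)$. For $f\in\mathcal S$, the Herglotz measure of $(1+f)/(1-f)$ is symmetric under conjugation and is supported on the $\deg f$ points where $f=1$. For $t=\cos^2(\alpha/2)$ we have $x(w)-t=(1-2w\cos\alpha+w^2)/(4w)$. Hence there is a measure $\nu[f]$ on $[0,1]$, with at most $\deg f$ atoms, such that
$$F_{\nu[f]}(x(w))=\frac{4w}{1-w^2}\cdot\frac{1+f(w)}{1-f(w)}.\tag{S.5}$$
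For $0<w<1$, the point $x(w)$ is the root of $\nu[f]$ exactly when
$$f(w)=H_0(w):=\frac{1-w^2-4w}{1-w^2+4w}.$$
On the half-disc $\{w\in\mathbb D:\operatorname{Re}w>0\}$ we have $\operatorname{Re}(1/w-w)>0$, and therefore $|H_0|<1$.

**Step 2: states.** Give $\mathbb D$ the hyperbolic distance $d$, where $\tanh(d(w,a)/2)=|w-a|/|1-\bar aw|$. Let $\Delta(c,R)$ be the open hyperbolic disc with centre $\tanh(c/2)$ and radius $R$. For a shift $\lambda=x(a)$ define
$$b_\lambda(w)=\frac{(w-a)(w-\bar a)}{(1-\bar aw)(1-aw)},\qquad\text{so that}\quad-\log|b_\lambda(w)|=\psi(d(w,a))+\psi(d(w,\bar a)).$$

A *state* for a list of shifts has three parts: a map $\mathcal M:\mathcal S\to\mathcal S$, a disc $\Delta(c,R)$ inside the right half-disc, and a holomorphic function $H:\Delta(c,R)\to\mathbb D$ that is real at real points. With $b$ the product of the $b_\lambda$ over the list, we require:

- (i) $\deg\mathcal Mf=\deg f+\deg b$, and $\mathcal Mf-\mathcal M\tilde f$ equals $b\,(f-\tilde f)$ times a function holomorphic in $\mathbb D$.
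- (ii) If $w\in\Delta(c,R)$ is real and $f(w)=H(w)$, then $(\mathcal Mf)(w)=H_0(w)$.

The *measures of the state* are the $\nu[\mathcal Mf]$ with $f\in\mathcal S$. Apply (ii) with $f$ of degree one. It shows that every $x$ with $|y(x)-c|<R$ is the root of a measure of the state with at most $1+\deg b$ atoms.

Suppose the list is $\lambda_0=\infty,\lambda_1,\dots,\lambda_j$, and let $Q_j(t)=\prod_{l=1}^j(1-t/\lambda_l)$. We claim that
$$\int\frac{P}{|Q_j|^2}\,d\nu\ \text{ is the same for all measures of the state, for each }P\in\Pi_{2j+1}.\tag{S.6}$$
Let $\iota$ of the shifts $\lambda_1,\dots,\lambda_j$ be infinite. By (i) and (S.5), the difference of two transforms $F_\nu$ vanishes at the zeros of the polynomial $Q_j\overline{Q_j}$, with multiplicity. It is also $O(x^{-2\iota-3})$ at infinity, so the moments of order at most $2\iota+1$ agree. The polynomial part of $P/(Q_j\overline{Q_j})$ has degree at most $2\iota+1$. Partial fractions now give (S.6).

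**Lemma S.1.** *Consider a state with disc $\Delta(c,R)$. Suppose that $|b_\lambda|\ge e^{-\omega}$ on $\Delta(c',R')\subseteq\Delta(c,R)$. Then there is a state for the list extended by $\lambda$, whose measures are among the old ones, with disc $\Delta(c',R'')$ where $\psi(R'')=\psi(R')+\omega$.*

*Proof.* Let $\xi=H(\tanh(c'/2))$ and define
$$\mathcal M'f=\mathcal M\Big(\frac{\xi+b_\lambda f}{1+\xi b_\lambda f}\Big),\qquad H'=\frac{H-\xi}{b_\lambda(1-\xi H)}.$$
Property (ii) follows by substitution. The inner fraction lies in $\mathcal S$ and has degree $\deg f+2$. Its values for $f$ and $\tilde f$ differ by
$$\frac{(1-\xi^2)\,b_\lambda\,(f-\tilde f)}{(1+\xi b_\lambda f)(1+\xi b_\lambda\tilde f)},$$
which gives (i). Finally, Schwarz's lemma on $\Delta(c',R')$ shows that on $\Delta(c',R'')$
$$\Big|\frac{H-\xi}{1-\xi H}\Big|<\frac{\tanh(R''/2)}{\tanh(R'/2)}=e^{-\omega}.$$
So $|H'|<1$ there. ∎

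**Step 3: an undetermined root forces an error.**

**Lemma S.2.** *A state for $\infty,\lambda_1,\dots,\lambda_q$ with disc $\Delta(c,R)$ has a measure $\nu$ with at most $2q+5$ atoms and the following properties. Its root $x$ satisfies $|y(x)-c|<R$. The leading left singular vector of $A_\nu$ has squared distance at least $e^{-\psi(R)-5}$ from*
$$\mathcal Z_\nu=\Big\{\begin{pmatrix}\Lambda^{1/2}g(\Lambda)e\\\alpha\end{pmatrix}:g\in\Pi_{q-1}/Q_q,\ \alpha\in\mathbb C\Big\}.$$

*Proof.* Let $\lambda_*=x(\tanh\frac{c-2}2)$, which may be negative or infinite. Apply Lemma S.1 to $\lambda_*$ with $c'=c$, $R'=\min(R,1)$ and $\omega=2\psi(1)$. The new radius satisfies
$$R''\ge2\tanh(R''/2)\ge2e^{-\psi(R)}\tanh^3\tfrac12.$$
Choose measures $\nu_\pm$ of the new state, with at most $2q+5$ atoms, whose roots $\mu_+>\mu_-$ satisfy $y(\mu_\pm)=c\mp R''/2$.

Put $\kappa_*(t)=1/(1-t/\lambda_*)$ and $\chi(t)=t\kappa_*(t)$. The function $\chi$ is nonnegative and increasing on $[0,\mu_+]$. For $z\in\mathcal Z_\nu$ with parameters $(g,\alpha)$, set $r=\alpha+tg$. Then $\|z\|^2=|\alpha|^2+\int t|g|^2d\nu$ and $A_\nu^Hz=r(\Lambda)e$. The Sherman–Morrison formula gives
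$$z^H\chi(A_\nu A_\nu^H)z=\int|r|^2\kappa_*\,d\nu+\frac{|\int r\kappa_*\,d\nu|^2}{\lambda_*-\int\kappa_*\,d\nu},$$
where the last term is absent if $\lambda_*=\infty$. By (S.6) for the extended list, this form and $\|z\|^2$ are the same for $\nu_+$ and $\nu_-$.

Suppose a unit vector of $\mathcal Z_{\nu_+}$ makes the angle $\vartheta$ with the leading left singular vector of $A_{\nu_+}$. Evaluating the form for both measures gives $\chi(\mu_+)\cos^2\vartheta\le\chi(\mu_-)$. Since $1/\chi(x)=e^{-2(c-2)}-e^{-2y(x)}$,
$$\sin^2\vartheta\ge\frac{e^{R''}-e^{-R''}}{e^4-e^{-R''}}\ge2e^{-4}R''\ge e^{-\psi(R)-5}.$$
The last inequality uses $4\tanh^3\frac12>e^{-1}$. Take $\nu=\nu_+$. ∎

**Step 4: updating $k'$ states.** Let $\ell=G/(2k')$. For $i=1,\dots,k'$, start state $i$ with the empty list, $\mathcal M$ the identity, $H=H_0$, and the disc $\Delta((i-\frac12)\ell,\ell/4)$. Every state is updated first with $\lambda_0=\infty$ and then with each shift the method chooses. We track $u=\psi(R)$.

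For $\lambda=x(a)$ put $\eta=\log|(1+a)/(1-a)|$. As a function of $a$, this is invariant under conjugation. It is also 1-Lipschitz for $d$, because $2/|1-a^2|\le2/(1-|a|^2)$. Call $\lambda$ *near* state $i$ if $\eta\in((i-1)\ell,i\ell]$, and *far* otherwise.

For a near shift, one of the two centres $c'=c\pm R/2$ is at distance at least $R/2$ from $a$, and hence from $\bar a$. Apply Lemma S.1 with that centre, $R'=R/4$ and $\omega=2\psi(R/4)$. This gives
$$u\longmapsto\Gamma(u):=3\psi\big(\psi(u)/4\big).$$

For a far shift, apply Lemma S.1 to the whole current disc, which lies inside the initial one. This gives
$$u\longmapsto u+\omega_i,\qquad\omega_i=2\psi\big(|\eta-(i-\tfrac12)\ell|-\ell/4\big).$$
By (S.1), the far increments caused by one shift satisfy
$$\sum_{i\text{ far}}\omega_i\le4\sum_{j\ge0}\psi(\ell/4+j\ell)\le\frac{32}\ell\int_{\ell/8}^\infty\psi\le\kappa:=\frac{80}\ell e^{-\ell/8}.\tag{S.7}$$
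The same estimate shows that the initial value $\psi(\ell/4)$ is at most $\kappa$.

**Step 5: answering the solves.** On the first $k+1$ coordinates, let $B$ be diagonal with squared entries $1/(1-\delta)$ repeated $k-k'$ times, $1+\delta/2$ repeated $k'$ times, and $1$. The rest of $B$ is fixed gradually. After $j$ solves we hold:

- linear maps $\mathcal R_i:\Pi_j/Q_j\to\mathbb C^n$ with $\|\mathcal R_ir\|^2=\int|r|^2d\nu$;
- linear maps $\mathcal L_i:\Pi_{j-1}/Q_j\to\mathbb C^m$ with $\|\mathcal L_ig\|^2=\int t|g|^2d\nu$;
- subspaces $\mathcal N_R\subset\mathbb C^n$ and $\mathcal N_L\subset\mathbb C^m$ of dimension at most $jp$.

Here $\nu$ is any measure of state $i$, and by (S.6) the choice does not matter. On each side, the ranges of the maps, the subspace $\mathcal N$ and the first $k+1$ coordinates are mutually orthogonal. Row $i$ of $E$ is $(\mathcal R_i1)^H$ for $i\le k'$, and the other rows are zero.

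When the method submits $(\lambda,Y,Y')$, first enlarge $\mathcal N_R$ and $\mathcal N_L$ by the components of the columns of $Y$ and $Y'$ orthogonal to everything used so far. Then update the states and extend $\mathcal R_i$ and $\mathcal L_i$ using unused directions. This is possible because the function spaces are nested and the new measures are among the old ones.

The answer is computed from the known diagonal block and the following rules.

- On $\mathcal N_R$ we have $D=0$ and $K=I$. On $\mathcal N_L$ we have $D^H=0$ and $K'=I$.
- On the ranges of $\mathcal R_i$ and $\mathcal L_i$, the operators $K$ and $K'$ divide the function by $1-t/\lambda$.
- $D\mathcal R_ir=\mathcal L_ir$ and $D^H\mathcal L_ig=\mathcal R_i(tg)$.

All functions needed for the answer lie in the enlarged domains.

After the last solve, enlarge $\mathcal N_L$ in the same way by the first $m$ entries of a basis of the output. Fix an index $i$. Choose $\nu_i$ by Lemma S.2. For each other state $l$, choose a measure $\nu_l$ with at most $2q+3$ atoms whose root corresponds to the centre of its disc.

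For every $l$, including $i$, the maps
$$r(\Lambda_l)e_l\mapsto\mathcal R_lr,\qquad\Lambda_l^{1/2}g(\Lambda_l)e_l\mapsto\mathcal L_lg$$
are isometric. Extend them, using unused directions, to isometries $P_l$ and $P_l'$ of the whole coordinate space of $\Lambda_l$. The assumed size of $m=n$ leaves room for all these extensions. Complete $B$ by adding $\sum_lP_l'\Lambda_l^{1/2}P_l^H$ to the diagonal block.

This matrix reproduces every answer and has $\sigma_{k+1}=1$. Each of the $k'$ roots has $y<G/2$. So the $k$ leading squared singular values of $A$ are these roots and the $k-k'$ values $1/(1-\delta)$, and the instance is $\delta$-separated.

The orthogonal projection of the output onto block $i$ lies in the image of $\mathcal Z_{\nu_i}$. Let $u_i$ be the final value of $u$ in state $i$. Lemma S.2 and $\varepsilon$-accuracy give $e^{-u_i-5}\le\varepsilon^2$. The index $i$ was arbitrary, so
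$$u_i\ge2L-5\ge L\qquad(i=1,\dots,k').\tag{S.8}$$

**Step 6: counting.** Let $m_i$ be the number of shifts among $\lambda_0,\dots,\lambda_q$ that are near state $i$. Let $\Omega_i$ be $\psi(\ell/4)$ plus the sum of the far increments of that state. By (S.1), $\Gamma(u)+3\le3(u+3)$. Together with (S.8), this gives
$$L\le3^{m_i}(\Omega_i+3).\tag{S.9}$$
Some $i$ has $m_i\le(q+1)/k'$, and every $i$ has $\Omega_i\le\kappa(q+2)\le160k'(q+2)/G$. This proves the second inequality of the proposition.

For the first, we need one more estimate. The map $\Gamma$ is increasing and $\Gamma(u)\ge3u$. Define $a_0=\Omega_i$ and $a_{j+1}=\frac43\Gamma(a_j)$, so that $a_{j+1}\ge\Gamma(a_j)+\Omega_i$. By induction, $u\le a_j$ as long as exactly $j$ near shifts have occurred.

By (S.1), $\psi(a_{j+1})\ge\psi(a_j)/4-\log4$, and so $\psi(a_{j+1})+2\ge(\psi(a_j)+2)/4$. Also $a_{m_i}\ge u_i\ge1$, so $\psi(a_{m_i})<1$. Therefore
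$$\psi(\Omega_i)\le3\cdot4^{m_i}.\tag{S.10}$$

Put $\varrho=(q+1)/k'$. By (S.7), the average over $i$ of $m_i+(\Omega_i-\psi(\ell/4))/\kappa$ is at most $2\varrho$. Hence some $i$ satisfies
$$m_i\le2\varrho,\qquad\Omega_i\le\kappa(1+2\varrho)\le\kappa e^{2\varrho}.$$
If $\ell\ge80$, then (S.1) and (S.10) give $\ell/8-2\varrho\le3\cdot16^\varrho$. So in all cases $\ell\le80e^{3\varrho}$. Multiplying (S.9) by $\ell$ now yields
$$\frac{LG}{2k'}=L\ell\le e^{5\varrho}(80+3\ell)\le320\,e^{8\varrho},$$
which is the first inequality. ∎

### Proof of Theorem 4.5

Both upper bounds follow from Proposition 4.3.

For the lower bounds, we first show that $q^*\ge1$. Take the example of Proposition 3.2 with $q=0$ and all $\mu_i=\beta/(1-\delta)$, and pad $B$ and $E$ with zero rows. The vector $\widehat u^{(k)}$ has a component of norm $\sqrt{1-\delta}>\varepsilon$ in $\mathtt{range}(D)\times\{0\}$. If the method makes no solve, this space can be rotated to be orthogonal to the output without changing the input. So $q^*\ge1$.

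If $LG<2000$, then $W\le2000$ and the bound $q^*\ge1$ suffices. Otherwise, use the first inequality of Proposition 4.4 with $k'=\min(k,\lfloor LG/2000\rfloor)$.

- If $k'=k$, then $LG/k\ge2000$, and the right side is at least an absolute constant times $W$.
- If $k'<k$, the right side is at least $k'/8\ge LG/32000\ge W/32000$.

Since $q^*\ge(q^*+1)/2$, we obtain $q^*=\Omega(W)$.

Finally, for fixed $k$ and $\delta$, the second inequality of Proposition 4.4 with $k'=k$ gives $q^*\ge(1-o(1))\,k\log_3L$. ∎
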